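# A Short Proof of the SAMoSSA Forecasting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAMoSSA forecasts $N$ time series from $T$ observations of each. It first estimates a low-rank deterministic component and then fits autoregressive (AR) models to the residuals. Alomar, Dahleh, Mann and Shah showed that its out-of-sample mean squared error is $\tilde O(1/T+1/\sqrt{NT})$. We give a short, self-contained proof of this theorem. One elementary least-squares inequality handles both stages, and the only results quoted are the inequalities of Hanson–Wright and Weyl and the size of a net of the sphere. The proof needs no singular-subspace perturbation theory, no martingale bounds, and no identification of the signal's recurrence. It also improves the dependence on the rank and on the AR order.

## 1 Introduction

**Background.** A common way to forecast is to estimate trend and seasonality and then fit an autoregression to what is left. Alomar, Dahleh, Mann and Shah [1] proved a finite-sample guarantee for one such method, SAMoSSA, whose first stage is multivariate singular spectrum analysis (mSSA).

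Their forecasting theorem [1, Theorem 4.4] rests on three others: a column-wise denoising bound, an identification bound for the AR coefficients, and an identification bound for a recurrence $\beta^*$ of the signal. The proofs use the $\sin\Theta$ theorem, a perturbation bound for pseudoinverses, a Lyapunov equation, two martingale inequalities, and an auxiliary SVD of the test data.

This raises two questions. (i) Must $\beta^*$ be identified in order to forecast? (ii) Do the two stages need different analyses? We show that the answer to both is no.

**Setup.** For $n\in[N]$ we observe

$$y_n(t)=f_n(t)+x_n(t),\qquad x_n(t)=\sum_{i=1}^{p_n}\alpha_{ni}x_n(t-i)+\eta_n(t),$$

where $f_n$ is deterministic. As in [1], $N\le T$, and $L=\sqrt{NT}$ is an integer dividing $T$. Thus $\sqrt T\le L\le T$. We take $T\ge3$ and put $p=\max_np_n$.

**Goal.** The model is trained on times $1,\dots,T$. We bound the error of its one-step forecasts at times $T+1,\dots,2T$.

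**Contributions.** Three observations shorten the proof.

*(a) Both stages are the same problem.* Each is least squares with a perturbed design. The normal equations bound both the norm of the fitted vector and its error on the clean design (Lemma D.1).

*(b) No recurrence has to be identified.* The first stage regresses the last row of a matrix on the other rows. We treat this as regression on all the rows, so the true coefficient is simply the basis vector $e_L$. Erasing the last row from the design is then one more perturbation, of the same order as the noise.

*(c) The test data need no denoising.* The fitted vector has norm $O(L^{-1/2})$, so it averages out the test noise. Since the forecasting error is an average over series, a Frobenius bound suffices for the training data.

**Related Work.** We know of no proof of the theorem other than the one in [1]. Our argument draws on three areas.

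*mSSA and principal component regression.* The first-stage analysis in [1] follows Agarwal, Alomar and Shah [2] and Agarwal, Shah and Shen [3], and proceeds through parameter identification and $\ell_{2,\infty}$ bounds. We keep their use of subspace inclusion to pass from training data to test data. Zeroing the last row is part of the algorithm's description in [2]. Small-norm weights are familiar from synthetic interventions [4] and adaptive filtering [5]. Proposition 2.1 is a quantitative relative of the non-verticality condition in classical SSA [6].

*Estimating AR parameters.* The second-stage analysis in [1] follows González and Rojas [7]. We instead control sample covariances by Hanson–Wright, as Jedra and Proutiere [8] do; see also [9]. Our net argument is that of [10, Theorem 3.2].

*Least-squares perturbation.* Lemma D.1 is a form of the classical residual argument of numerical linear algebra; see Wedin [11]. What we add is the reduction of the whole theorem to it.

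## 2 Model

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $M$, let $s_j(M)$ be its $j$-th singular value, $\operatorname{col}(M)$ its column space, $M^\dagger$ its pseudoinverse, and $[M]_k$ its rank-$k$ truncated SVD. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Deterministic Non-Stationary Component.** For a family of series $g=(g_n)$, the *window* of $g_n$ ending at $t$ is

$$g_n[t]=(g_n(t-L+1),\dots,g_n(t))^\top\in\mathbb R^L .$$

The stacked Page matrix $Z_g(t_0)$ has columns $g_n[t_0-1+jL]$ for $n\in[N]$ and $j\in[T/L]$. It is $L\times L$. We write $Z_g=Z_g(1)$, and a prime deletes the last row. Let $f_{\max}=\max_{n,\,t\le2T}|f_n(t)|$.

**Assumption 2.1** (Balanced spectrum). The matrix $Z_f$ has rank $k\ge1$, and $s_k(Z_f)\ge\gamma L/\sqrt k$ for some $\gamma>0$.

**Assumption 2.2** (Subspace inclusion). For $t_0\in[T+1]$, $\operatorname{col}(Z_f'(t_0))\subseteq\operatorname{col}(Z_f')$. Equivalently, every block of $L-1$ consecutive values of any $f_n$, at times in $[2T-1]$, lies in $\operatorname{col}(Z_f')$.

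These are [1, Assumptions 4.1 and 4.2], except that we need the first only for $t_0=1$. In [1] the $f_n$ are also combinations of $R$ series whose Page matrices have rank at most $G$. Then $\operatorname{col}(Z_f)$ lies in a sum of $R$ spaces of dimension at most $G$, so $k\le RG$.

**Stochastic Stationary Component.**

**Assumption 2.3** (Stable sub-gaussian noise). The $\eta_n(t)$, for $n\in[N]$ and $t\in\mathbb Z$, are i.i.d., centered and sub-gaussian. As in [1], $\sigma^2$ is both their variance and their variance proxy. The roots of $z^{p_n}-\sum_i\alpha_{ni}z^{p_n-i}$ lie in the open unit disk, and $x_n$ is the stationary solution.

Thus $x_n(t)=\sum_{j\ge0}h_n(j)\eta_n(t-j)$, with $h_n(0)=1$ and $h_n\in\ell^1$. Fix any number

$$\sigma_x\ge\sigma\max_n\|h_n\|_1 .$$

If the roots $\lambda_{ni}$ are distinct, partial fractions give $h_n(j)=\sum_ia_{ni}\lambda_{ni}^j$. So we may take the value used in [1], namely $\sigma_x=c_\lambda\sigma/(1-\lambda_\star)$, where $c_\lambda=\max_n\sum_i|a_{ni}|$ and $\lambda_\star=\max_{n,i}|\lambda_{ni}|$.

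Let $\Sigma_n$ be the covariance matrix of $(x_n(t-1),\dots,x_n(t-p_n))$, and let $\mu=\min_n\lambda_{\min}(\Sigma_n)$. Then $0<\mu\le\operatorname{Var}x_n(t)\le\sigma_x^2$. In terms of the controllability Gramians of [1], $\Sigma_n=\sigma^2\Psi_n$ and $\mu=\sigma^2\lambda_{\min}(\Psi)$.

**Model Implications.** Put

$$B=f_{\max}+\sigma_x,\qquad \kappa=\sigma_x^2/\mu\ge1,\qquad \rho=kB^2/\gamma^2 .$$

Since $\gamma^2L^2\le\|Z_f\|_F^2\le f_{\max}^2L^2$, we have $\rho\ge k$. The following fact, proved in Appendix C.1, takes the place of $\beta^*$.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, $f_n[t]\in\operatorname{col}(Z_f)$ for all but a fraction at most $2\rho/L$ of the pairs $(n,t)$ with $T<t\le2T$.*

## 3 Algorithm

We recall SAMoSSA with the parameters of [1, Theorem 4.4].

*Decomposition.* For $t\le T$, let $\hat f_n(t)$ be the entry of $\hat Z=[Z_y]_k$ in the position that $y_n(t)$ occupies in $Z_y$.

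*Forecasting.* Let $\hat\beta$ be the minimum-norm least-squares coefficient of the last row of $Z_y$ on the rows of $[Z_y']_k$. For $t>T$, set

$$\hat f_n(t)=\big\langle\hat\beta,\,(y_n(t-L+1),\dots,y_n(t-1))\big\rangle .$$

Define the residuals $\tilde x_n=y_n-\hat f_n$. Let $\hat\alpha_n$ be the least-squares coefficient of $\tilde x_n(t)$ on its $p_n$ lags, over $p_n<t\le T$. The forecast is

$$\hat y_n(t)=\hat f_n(t)+\sum_{i=1}^{p_n}\hat\alpha_{ni}\tilde x_n(t-i).$$

## 4 Results

The target of the forecast is

$$\bar y_n(t)=\mathbb E[y_n(t)\mid y_n(1),\dots,y_n(t-1)]=f_n(t)+\sum_i\alpha_{ni}x_n(t-i).$$

With $\delta_n=\hat f_n-f_n$, the two error measures are

$$\mathsf{EstErr}_n=\frac1T\sum_{t=1}^T\delta_n(t)^2,\qquad \mathsf{ForErr}=\frac1{NT}\sum_{n=1}^N\sum_{t=T+1}^{2T}\big(\hat y_n(t)-\bar y_n(t)\big)^2 .$$

### 4.1 Main Results

#### 4.1.1 Estimation Error of the Non-Stationary Component

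**Theorem 4.1.** *Under Assumptions 2.1 and 2.3, with probability at least $1-C/(NT)^{10}$,*

$$\max_n\mathsf{EstErr}_n\le C\sigma_x^2\,\frac{\rho+\log T}{\sqrt{NT}} .$$

This counterpart of [1, Theorem 4.1] shows when the hypothesis on $\mathsf{EstErr}_n$ in the next theorem holds. It is proved in Appendix B and is not used in the proof of the forecasting bound.

#### 4.1.2 Out-of-sample Forecasting Error

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold, and let*

$$T\ge C_0\,p^2\kappa^2\log T \tag{1}$$

*for a sufficiently large absolute constant $C_0$. With probability at least $1-C/(NT)^{10}$, if $\max_n\mathsf{EstErr}_n\le\mu/(6p)$, then*

$$\mathsf{ForErr}\le Cp\kappa\left(\frac{\sigma_x^2}{T}+\frac{k^2B^8}{\gamma^4\mu\,\sqrt{NT}}\right)\log T . \tag{2}$$

The proof is in Appendix C. The hypothesis on $\mathsf{EstErr}_n$ is exactly that of [1].

To recover the statement in [1], we make explicit two conventions of its proof.

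First, that proof absorbs lower powers of $\sigma_x$ into higher ones, so it takes $\sigma_x\ge1$. Section 5 shows that the printed bound is false without some such normalization.

Second, its sample-size condition is

$$\frac{\log T}{\sqrt T}<\frac{C}{p\,\kappa\,(2+\alpha_{\max}^2)\,\lambda_{\max}(\Gamma)}, \tag{3}$$

where $\alpha_{\max}=\max_n\|\alpha_n\|$, and $\lambda_{\max}(\Gamma)\ge1$ is a Gramian eigenvalue defined in [1, Appendix A.1]. This is the form required by [1, Corollaries E.1 and E.2]. The main text of [1] prints $\alpha_{\max}^2$ for $2+\alpha_{\max}^2$, which would place no restriction on $T$ as $\alpha_{\max}\to0$.

**Corollary 4.1** ([1, Theorem 4.4]). *Let Assumptions 2.1–2.3 and (3) hold, with $k\le RG$ and $\sigma_x\ge1$. With probability at least $1-C/T^{10}$, if $\max_n\mathsf{EstErr}_n\le\sigma^2\lambda_{\min}(\Psi)/(6p)$, then*

$$\mathsf{ForErr}\le\tilde C\,G^3R^3p^2\sigma_x^6\left(\frac{p\sigma^2\log T}{T}+\frac{GR\,\sigma_x^6}{\min\{\sigma^2,\sigma^4\}}\,\frac{\log^2(NT)}{\sqrt{NT}}\right), \tag{4}$$

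*where $\tilde C=C(1+f_{\max})^8\gamma^{-4}\lambda_{\min}(\Psi)^{-2}$. For arbitrary $\sigma_x$, (4) holds with $\max\{1,\sigma_x\}$ in place of $\sigma_x$.*

*Proof.* Condition (3) gives $T\ge cp^2\kappa^2\log^2T$. This implies (1) unless $T$ is below an absolute constant, in which case the probability claim is empty for large $C$.

In (2), the second term dominates the first, since $\sqrt{NT}\le T$, $\gamma\le B$ and $\mu\le B^2$. Using $B\le(1+f_{\max})\max\{1,\sigma_x\}$, we obtain

$$\mathsf{ForErr}\le\tilde C\,G^2R^2p\,\frac{\max\{1,\sigma_x\}^{10}}{\sigma^4}\,\frac{\log T}{\sqrt{NT}} .$$

This is at most the second term of (4). ∎

The same proof covers the printed form of (3) whenever $\alpha_{\max}^2\lambda_{\max}(\Gamma)\ge c$. The last display improves (4) by a factor of at least $G^2R^2p\log(NT)$. Moreover, $\tilde C$ no longer involves $\beta^*$, $\alpha_{\max}$ or $\lambda_{\max}(\Psi)$.

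## 5 Discussion and Limitations

The normalization of $\sigma_x$ in (4) cannot be dropped. Take $N=T$ and Gaussian AR(1) noise with coefficient $1/2$ and $\sigma\le1$, so that $\sigma_x=2\sigma$ and $\kappa=3$. Consider the two signals

$$f_n(t)=1\qquad\text{and}\qquad f_n(t)=1+\mathbf 1\{t\ge2T\}.$$

Both satisfy the structural assumptions of [1], with $k=R=\gamma=1$ and $G\le2$. Fix $T$ large. Then (3) holds, and Theorem 4.1 gives the hypothesis on $\mathsf{EstErr}_n$ with high probability, uniformly in $\sigma$.

Under the same noise, the two models produce the same forecasts at time $2T$, while their targets differ by $1$. Their forecasting errors therefore sum to at least $1/(2T)$. Yet the right side of (4), without the normalization, tends to $0$ with $\sigma$. The second signal also shows that the exceptions in Proposition 2.1 can occur.

We have not optimized the powers of $B$ and $\mu$ in (2). We also do not reprove the identification bounds [1, Theorems 4.2 and 4.3] in their stated form, since forecasting does not require them.

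## References

1. A. Alomar, M. Dahleh, S. Mann, D. Shah. SAMoSSA: Multivariate singular spectrum analysis with stochastic autoregressive noise. NeurIPS, 2023. arXiv:2305.16491.
2. A. Agarwal, A. Alomar, D. Shah. On multivariate singular spectrum analysis: Tensor and matrix variants. arXiv:2006.13448.
3. A. Agarwal, D. Shah, D. Shen. On model identification and out-of-sample prediction of principal component regression: Applications to synthetic controls. arXiv:2010.14449.
4. A. Agarwal, D. Shah, D. Shen. Synthetic interventions. arXiv:2006.07691.
5. D. Ostrovsky, Z. Harchaoui, A. Juditsky, A. Nemirovski. Structure-blind signal recovery. NeurIPS, 2016.
6. N. Golyandina, V. Nekrutkin, A. Zhigljavsky. *Analysis of Time Series Structure: SSA and Related Techniques.* Chapman & Hall/CRC, 2001.
7. R. A. González, C. R. Rojas. A finite-sample deviation bound for stable autoregressive processes. arXiv:1912.08103.
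8. Y. Jedra, A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937.
9. I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, G. J. Pappas. A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.
10. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013. arXiv:1306.2872.
11. P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 217–232, 1973.

## A Concentration Inequalities for AR Processes

All the probability in the paper is in this appendix. The standard facts it quotes are stated in Appendix D.

Call $\xi\in\mathbb R^d$ a *noise vector* if $\xi=H\eta$ for a deterministic linear map $H:\ell^2([N]\times\mathbb Z)\to\mathbb R^d$ with $\|H\|\le\sigma_x/\sigma$. The series defining $H\eta$ converge in mean square.

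Convolution with $h_n$ has norm at most $\|h_n\|_1$ on $\ell^2$. Hence any list of values $x_n(t)$ at distinct pairs $(n,t)$ is a noise vector. So is any such list of values $\eta_n(t)$, and so is the image of a noise vector under a deterministic linear contraction.

**Lemma A.1.** *Let $\xi,\zeta\in\mathbb R^d$ be noise vectors and let $u>0$. Each of the following holds with probability at least $1-2e^{-u}$:*

$$|\langle\xi,\zeta\rangle-\mathbb E\langle\xi,\zeta\rangle|\le C\sigma_x^2(\sqrt{du}+u),\qquad \|\xi\|^2\le C\sigma_x^2(d+u).$$

*Proof.* Write $\xi=H_1\eta$ and $\zeta=H_2\eta$. The matrix $Q=H_1^\top H_2$ has rank at most $d$ and norm at most $\sigma_x^2/\sigma^2$, so $\|Q\|_F\le\sqrt d\,\sigma_x^2/\sigma^2$. Apply Hanson–Wright to finite truncations of $\eta$ and pass to the limit. This gives the first bound. The second follows by taking $\zeta=\xi$, since $\mathbb E\|\xi\|^2\le d\sigma_x^2$. ∎

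Let $X_n$ and $X_n^{\rm out}$ be the matrices with rows $(x_n(t-1),\dots,x_n(t-p_n))$, for $p_n<t\le T$ and for $T<t\le2T$ respectively. Let $\boldsymbol\eta_n=(\eta_n(t))_{p_n<t\le T}$.

**Lemma A.2.** *With probability at least $1-C/(NT)^{10}$, all of the following hold.*

*(a) $\|Z_x(t_0)\|^2\le C\sigma_x^2L$ for every $t_0\in[T+1]$.*

*(b) $\|P\xi\|^2\le C\sigma_x^2(k+\log T)$ whenever $\xi$ is a row of $Z_x$ and $P$ is the orthogonal projection onto the row space of $Z_f$. The same holds for columns.*

*(c) If (1) holds, then for every $n$,*

$$X_n^\top X_n\succeq\tfrac23T\Sigma_n,\qquad (X_n^{\rm out})^\top X_n^{\rm out}\preceq\tfrac43T\Sigma_n,\qquad \|X_n^\top\boldsymbol\eta_n\|^2\le Cp\sigma_x^4T\log T .$$

*Proof.* (a) For a unit vector $v$, the map $Z\mapsto Zv$ is a contraction from the Frobenius norm. So $Z_x(t_0)v$ is a noise vector in $\mathbb R^L$. Apply Lemma A.1 with $u=2L+23\log T\le CL$ to every $t_0$ and every point of a $\frac12$-net of size at most $5^L$.

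(b) In an orthonormal basis of the range of $P$, the vector $P\xi$ is a noise vector in $\mathbb R^k$. Take $u=23\log T$.

(c) The three products have means $(T-p_n)\Sigma_n$, $T\Sigma_n$ and $0$. Over all $n$ they have at most $3T^3$ entries, each an inner product of noise vectors of dimension at most $T$. With $u=23\log T$, every entry is within $C\sigma_x^2\sqrt{T\log T}$ of its mean. This proves the third bound. The two Gram matrices deviate from their means by at most $Cp\sigma_x^2\sqrt{T\log T}$ in norm. By (1), this is at most $\mu T/6$, and also $p\le T/6$. The first two bounds follow.

The total failure probability is at most $CT^{-20}\le C(NT)^{-10}$. ∎

From now on we work on the event of Lemma A.2, and every argument is deterministic.

## B Proof of Theorem 4.1

Let $D=\hat Z-Z_f$ and $s=\gamma L/(2\sqrt k)=BL/(2\sqrt\rho)$. By (12), $\|D\|\le2\|Z_x\|$. Each series occupies $T/L$ columns, so it suffices to show that $\|De_j\|^2\le C\sigma_x^2(\rho+\log T)$ for every $j$.

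If $\|Z_x\|>s$, then $\|De_j\|\le2\|Z_x\|^2/s\le C\sigma_x\sqrt\rho$.

Otherwise $s_k(\hat Z)\ge s$ by Weyl's inequality. Apply Lemma D.1 with $M=Z_f$, $\hat M=\hat Z$, $\theta=e_j$ and $b=Z_ye_j$. Here $\|b\|\le CB\sqrt L$ and $\hat M\hat\theta=\hat Ze_j$, so $De_j=M(\hat\theta-\theta)+D\hat\theta$. Therefore

$$\|De_j\|\le\|PZ_xe_j\|+3\|D\|\|b\|/s\le C\sigma_x\sqrt{k+\log T}+C\sigma_x\sqrt\rho .\qquad∎$$

## C Proof of Theorem 4.2

### C.1 Proof of Proposition 2.1

The pairs with $t=2T$ form a fraction $1/T\le2\rho/L$. So it suffices to show that an exception with $T<t<2T$ forces $2\rho/L\ge1$.

Let $w=f_n[t]\notin\operatorname{col}(Z_f)$ be such an exception. By Assumption 2.2, its first $L-1$ entries equal $Z_f'a$ for some $a$. Hence $w-Z_fa$ is a nonzero multiple of $e_L$.

Now delete the *first* entry of $w$ and of each column of $Z_f$. The resulting vectors lie in $\operatorname{col}(Z_f')$, again by Assumption 2.2. Therefore so does the last basis vector of $\mathbb R^{L-1}$. It follows that $\operatorname{col}(Z_f)$ contains a unit vector $z$ supported on the last two coordinates, and

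$$\gamma^2L^2/k\le\|Z_f^\top z\|^2\le2Lf_{\max}^2 .$$

This gives $2\rho/L\ge1$. ∎

### C.2 Reducing to the Error in $f$

Fix $n$ and put $\varepsilon_n^2=\sum_{t\le T}\delta_n(t)^2$. By hypothesis, $\varepsilon_n^2\le\mu T/(6p)$. Form $\tilde X_n$ from $\tilde x_n=x_n-\delta_n$ as $X_n$ is formed from $x_n$, and let $s=\sqrt{\mu T/6}$. Then

$$\|\tilde X_n-X_n\|\le\sqrt p\,\varepsilon_n\le s,$$

while $s_{p_n}(X_n)\ge2s$ by Lemma A.2(c). Hence $s_{p_n}(\tilde X_n)\ge s$. In particular,

$$\sum_{t\le T}\tilde x_n(t)^2\ge\|\tilde X_ne_1\|^2\ge\mu T/6 . \tag{5}$$

Apply Lemma D.1 with $M=X_n$, $\hat M=\tilde X_n$, $\theta=\alpha_n$ and $b=(\tilde x_n(t))_{p_n<t\le T}$. Then $\hat\theta=\hat\alpha_n$, and $\xi$ has entries $\eta_n(t)-\delta_n(t)$. Thus

$$\|P\xi\|\le\|X_n^\top\boldsymbol\eta_n\|/s+\varepsilon_n .$$

The values $x_n(1),\dots,x_n(T)$ fill $T/L$ columns of $Z_x$. So Lemma A.2(a) and $\varepsilon_n^2\le\sigma_x^2T$ give $\|b\|^2\le C\sigma_x^2T$, that is, $\|b\|^2/s^2\le C\kappa$. Lemmas D.1 and A.2(c) now yield

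$$\|\hat\alpha_n\|^2\le C\kappa,\qquad \|X_n^{\rm out}(\hat\alpha_n-\alpha_n)\|^2\le2\|X_n(\hat\alpha_n-\alpha_n)\|^2\le Cp\kappa\,(\sigma_x^2\log T+\varepsilon_n^2). \tag{6}$$

For $t>T$, the definition of the forecast gives

$$\hat y_n(t)-\bar y_n(t)=\delta_n(t)-\sum_i\hat\alpha_{ni}\delta_n(t-i)+\sum_i(\hat\alpha_{ni}-\alpha_{ni})x_n(t-i).$$

Square and sum over $n$ and $t$, using (6) and, for the middle term, Cauchy–Schwarz. Since $NT=L^2$,

$$\mathsf{ForErr}\le Cp\kappa\left(\frac{\sigma_x^2\log T}{T}+\frac1{L^2}\sum_n\sum_{t\le2T}\delta_n(t)^2\right). \tag{7}$$

### C.3 Bounding the Error in $f$

Put $\Lambda=\rho B^2/\mu$, so that $\Lambda\ge\rho\ge k$.

**Step 1: Training times.** The matrix $\hat Z-Z_f$ has rank at most $2k$. By (12), its norm is at most $2\|Z_x\|$. Hence

$$\frac1{L^2}\sum_n\sum_{t\le T}\delta_n(t)^2=\frac{\|\hat Z-Z_f\|_F^2}{L^2}\le\frac{Ck\sigma_x^2}{L}. \tag{8}$$

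**Step 2: The regression.** Let $M=Z_f^\top$. Let $b$ and $\xi$ be the last columns of $Z_y^\top$ and $Z_x^\top$, so that

$$b=Me_L+\xi .$$

Let $W$ be $Z_y^\top$ with its last column replaced by zero, and let $\hat M=[W]_k$. Then $\hat\theta=\hat M^\dagger b$ equals $(\hat\beta,0)$. By Lemma A.2(a) and (12),

$$\|b\|\le CB\sqrt L,\qquad \|W-M\|\le\|Z_x\|+\|b\|\le CB\sqrt L,\qquad \|\hat M-M\|\le CB\sqrt L .$$

To apply Lemma D.1 we need a lower bound on $s_k(\hat M)=s_k(W)$. Since $W-Z_y^\top$ has rank at most one, Weyl's inequality and (5) give

$$s_k(W)^2\ge s_{k+1}(Z_y)^2\ge\frac{\|Z_y-\hat Z\|_F^2}{L}=\frac1L\sum_n\sum_{t\le T}\tilde x_n(t)^2\ge\frac{\mu L}{6}.$$

By Weyl's inequality again, and since $\mu\le B^2$,

$$\frac{BL}{\sqrt\rho}\le s_k(M)\le s_k(W)+CB\sqrt L\le\frac{CB}{\sqrt\mu}\,s_k(W).$$

So Lemma D.1 applies with $\theta=e_L$ and $s=cBL/\sqrt\Lambda$. Write $v=\hat\theta-e_L$. Using Lemma A.2(b), we obtain

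$$\|\hat\theta\|^2\le C\Lambda/L,\qquad \|Z_f^\top v\|^2\le C\sigma_x^2(k+\log T)+CB^2\Lambda\le CB^2\Lambda\log T . \tag{9}$$

**Step 3: Test times.** For $T<t\le2T$,

$$\delta_n(t)=\langle\hat\theta,x_n[t]\rangle+\langle v,f_n[t]\rangle .$$

The $L^2$ noise windows here are exactly the columns of the $L$ matrices $Z_x(t_0)$ with $T-L+2\le t_0\le T+1$. By Lemma A.2(a) and (9), the mean square of the first term is at most $C\sigma_x^2\|\hat\theta\|^2\le C\sigma_x^2\Lambda/L$.

For the second term, suppose first that $f_n[t]\in\operatorname{col}(Z_f)$. Then $f_n[t]=Z_fa$ with $\|a\|^2\le Lf_{\max}^2/s_k(Z_f)^2\le\rho/L$. So (9) gives

$$\langle v,f_n[t]\rangle^2=\langle Z_f^\top v,a\rangle^2\le\frac{C\rho B^2\Lambda\log T}{L}.$$

By Proposition 2.1, the remaining windows form a fraction at most $2\rho/L$. Each of them satisfies

$$\langle v,f_n[t]\rangle^2\le f_{\max}^2\big(1+\sqrt L\,\|\hat\theta\|\big)^2\le CB^2\Lambda .$$

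Adding these three contributions to (8),

$$\frac1{L^2}\sum_n\sum_{t\le2T}\delta_n(t)^2\le\frac{C\rho B^2\Lambda\log T}{L}=\frac{Ck^2B^8\log T}{\gamma^4\mu\,\sqrt{NT}} . \tag{10}$$

Substituting (10) into (7) proves (2). ∎

## D Helper Lemmas and Definitions

We quote three standard facts.

**Hanson–Wright inequality** [10, Theorem 1.1]. Let $\zeta$ be a finite vector of independent, centered, sub-gaussian variables with variance proxy $\sigma^2$. For any square matrix $Q$ and any $u>0$, with probability at least $1-2e^{-u}$,

$$|\zeta^\top Q\zeta-\mathbb E\,\zeta^\top Q\zeta|\le C\sigma^2\big(\|Q\|_F\sqrt u+\|Q\|u\big).$$

**Nets** (see [10, proof of Theorem 3.2]). The unit sphere of $\mathbb R^L$ has a $\frac12$-net $\mathcal N$ with $|\mathcal N|\le5^L$. Every matrix $Z$ with $L$ columns satisfies $\|Z\|\le2\max_{v\in\mathcal N}\|Zv\|$.

**Weyl's inequality.** For matrices of the same size,

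$$s_{i+j-1}(A+E)\le s_i(A)+s_j(E). \tag{11}$$

If $\operatorname{rank}M\le k$, then (11) gives $\|W-[W]_k\|=s_{k+1}(W)\le\|W-M\|$. Hence

$$\|[W]_k-M\|\le2\|W-M\|. \tag{12}$$

**Lemma D.1** (Least squares with a perturbed design). *Let $M$ and $\hat M$ be matrices of the same size whose nonzero singular values are all at least $s>0$. Let $P$ be the orthogonal projection onto $\operatorname{col}(M)$. If $b=M\theta+\xi$ and $\hat\theta=\hat M^\dagger b$, then*

$$\|\hat\theta\|\le\frac{\|b\|}{s},\qquad \|M(\hat\theta-\theta)\|\le\|P\xi\|+2\|\hat M-M\|\,\frac{\|b\|}{s}.$$

*Proof.* The first bound holds because $\|\hat M^\dagger\|\le1/s$. Put $D=\hat M-M$ and $r=b-\hat M\hat\theta$. As a least-squares residual, $r$ satisfies $\hat M^\top r=0$ and $\|r\|\le\|b\|$. Therefore

$$\|Pr\|\le\|M^\top r\|/s=\|D^\top r\|/s\le\|D\|\|b\|/s .$$

The second bound follows by applying $P$ to the identity $M(\hat\theta-\theta)=\xi-r-D\hat\theta$. ∎
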